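# A Short Proof of the Analytic Center Cutting Plane Bound for Pseudo-Co-Coercive Semi-Infinite Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Wu and Sun proved that an analytic center cutting plane method finds an $\varepsilon$-solution of a semi-infinite variational inequality in $O^*(n^2/\rho^2)$ iterations, for a bounded feasible set and a Lipschitz continuous, pseudo-co-coercive mapping. Here $\rho$ is the radius of a ball of sufficiently accurate solutions inside the initial unit cube. Their argument rests on the complexity theorem of Goffin, Luo and Ye. We give a short self-contained proof that includes the underlying cutting plane bound. Its main step evaluates the product of the slacks at a midpoint. It uses no derivatives of the barrier and no self-concordance, and it treats exact and approximate centers together. Given the ball, continuity of the mapping can replace Lipschitz continuity.

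**AMS subject classification:** 90C30, 90C33, 90C34

**Key words:** Analytic centers, Iteration complexity, Semi-infinite variational inequalities

## 1. Introduction

Let $T$ be a nonempty compact set, and let $h:R^n\times T\to R$ be continuous and convex in its first argument. Suppose that

$$X=\{x\in R^n \mid h(x,t)\le 0 \text{ for all } t\in T\}$$

is nonempty and bounded, and let $F:X\to R^n$ be continuous. The semi-infinite variational inequality problem $SIVI(X,F)$ asks for a point $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge 0\quad\text{for all } x\in X. \tag{1}$$

For background on variational inequalities, see Harker and Pang [6].

Goffin, Marcotte and Zhu [4] applied analytic center cuts to (1) for polyhedral $X$, and Fang, Wu and Sun [2] extended the approach to the present setting. Their main result [2, Theorem 12] concerns a Lipschitz continuous, pseudo-co-coercive $F$. It bounds the number $k$ of iterations by $k/\ln k=O(n^2/\rho^2)$, where $\rho$ is the radius of a feasible ball that lies in the unit cube and close enough to a solution. They show that the cuts preserve this ball, and then invoke the theorem of Goffin, Luo and Ye [3] on convex feasibility.

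Most of the work lies in that theorem. Expositions are given by Goffin and Vial [5] and by Boyd, Vandenberghe and Skaf [1, Section 5]. The latter, for exact centers, is the shortest known to us. The established argument first bounds the change of the potential in terms of the barrier Hessian at the analytic center, using inequalities of self-concordance type. It then compares this Hessian, which moves with the center, with an increasing sequence of matrices. Finally, it sums the resulting local norms by a determinant estimate going back to Nesterov [8], and averages them. Approximate centers need further estimates that relate them to exact ones.

Our proof is simpler in three respects.

1. The identity $(\frac{s+s'}2)^2=ss'+\frac14(s-s')^2$, multiplied over the constraints, replaces the local analysis of the barrier and the comparison of Hessians. It requires only that the query point maximize the product of the slacks up to a constant factor, so the exact center never enters.
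2. Bernoulli's inequality makes the one-step estimates telescope, so no local norms have to be summed or averaged.
3. One inequality for the gap function shows that the cuts preserve all sufficiently accurate solutions. The construction in [2] of a point on the cutting hyperplane is not needed.

The other ingredients are inherited. Estimating the potential from both sides is the plan of [3]. The use of determinants of rank-one updates comes from [8, 3], and is also familiar in online learning [7]. Proposition 3 below is the computation in [2, Lemma 10] with an equality relaxed to an inequality. The order of the iteration bound is unchanged.

Section 2 collects the definitions and the gap inequality. Section 3 states the algorithm and proves the main theorem. Section 4 applies the same argument to pseudomonotone plus mappings, and Section 5 comments on constants.

## 2. Preliminaries

The set $X$ is convex and compact. Norms and balls are Euclidean, and $d>0$ denotes an upper bound on the diameter of $X$.

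**DEFINITION 1** The mapping $F$ is *pseudo-co-coercive* on $X$ with modulus $\alpha>0$ if, for all $x,z\in X$,

$$F(x)^T(z-x)\ge0\quad\text{implies}\quad F(z)^T(z-x)\ge\alpha\|F(x)-F(z)\|^2.$$

It is *pseudomonotone* on $X$ if this implication holds with $\alpha=0$.

**DEFINITION 2** The *gap* at $x\in X$ is $g(x)=\max_{y\in X}F(x)^T(x-y)$. The members of $S_\varepsilon=\{x\in X\mid g(x)\le\varepsilon\}$ are the *$\varepsilon$-solutions* of $SIVI(X,F)$.

The function $g$ is continuous and nonnegative, and its zeros are the solutions of (1).

**PROPOSITION 3** *If $x,z\in X$ and $F(x)^T(z-x)\ge0$, then*

$$g(x)\le g(z)+d\,\|F(x)-F(z)\|.$$

**Proof.** For every $y\in X$,

$$F(x)^T(x-y)\le F(x)^T(z-y)\le F(z)^T(z-y)+d\,\|F(x)-F(z)\|.\qquad\square$$

## 3. Counting the cuts needed for a near-optimal solution

The method starts from the cube $\Omega^0=[0,1]^n$. After $k$ cuts it holds a polytope $\Omega^k=\{y\mid A^ky\le c^k\}$. The rows of $A^k$ are the $2n$ signed coordinate vectors and the unit normals $a_0,\dots,a_{k-1}$ of the cuts. Write $s_j(y)$ for the $j$th *slack*, that is, the $j$th entry of $c^k-A^ky$, and put

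$$p_k(y)=\prod_{j=1}^{2n+k}s_j(y),\qquad P_k=\max_{y\in\Omega^k}p_k(y).$$

**DEFINITION 4** Let $\Omega^k$ have nonempty interior and let $0<\theta\le1$. A point $x\in\Omega^k$ is a *$\theta$-center* if $p_k(x)\ge\theta P_k$.

The analytic center is the case $\theta=1$. The algorithm of [2] also admits approximate centers, following [3]. The next proposition is a standard fact. Its only role is to confirm that Definition 4 covers the usual primal-dual test for such centers.

**PROPOSITION 5** *Let $x$ be interior to $\Omega^k$ and let $0\le\eta<1$. Suppose that $(A^k)^Tu=0$ and that the numbers $w_j=u_js_j(x)$ satisfy $\sum_j(w_j-1)^2\le\eta^2$. Then $x$ is a $\theta$-center with $\theta=\exp(-\eta^2/(1-\eta))$.*

**Proof.** We have $w_j\ge1-\eta$, so $u_j>0$. For $y\in\Omega^k$ we have $\sum_ju_js_j(y)=u^Tc^k=\sum_jw_j$. Applying $\xi\le\exp(\xi-1)$ to each $u_js_j(y)$ and each $1/w_j$ gives

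$$\frac{p_k(y)}{p_k(x)}=\prod_j\frac{u_js_j(y)}{w_j}\le\exp\sum_j\Big(w_j+\frac1{w_j}-2\Big)=\exp\sum_j\frac{(w_j-1)^2}{w_j}\le\frac1\theta.\qquad\square$$

**Algorithm (Fang, Wu and Sun [2])**

**step 0.** Fix $\varepsilon>0$ and $\theta\in(0,1]$. Start with $k=0$.

**step 1.** (centering) Choose a $\theta$-center $x^k$ of $\Omega^k$.

**step 2.** (feasibility cut) Let $t^k$ maximize $h(x^k,\cdot)$ over $T$. If $h(x^k,t^k)>0$, choose $a\in\partial_xh(x^k,t^k)$ and go to step 4.

**step 3.** (stopping test or optimality cut) Now $x^k\in X$. If $g(x^k)\le\varepsilon$, return $x^k$. Otherwise take $a=F(x^k)$, which is nonzero because $g(x^k)>0$.

**step 4.** (update) Put $a_k=a/\|a\|$ and $\Omega^{k+1}=\{y\in\Omega^k\mid a_k^T(y-x^k)\le0\}$. Repeat from step 1 with $k+1$ in place of $k$.

We say that the cut at $x^k$ *preserves* a point $z$ if $a^T(z-x^k)\le0$.

**LEMMA 6** *A feasibility cut has $a\ne0$ and preserves every point of $X$.*

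**Proof.** For $z$ in the nonempty set $X$, we have $a^T(z-x^k)\le h(z,t^k)-h(x^k,t^k)<0$. $\square$

**LEMMA 7** *Let $F$ be pseudo-co-coercive on $X$ with modulus $\alpha$, and let $\varepsilon'>0$ satisfy*

$$\varepsilon'+d\sqrt{\varepsilon'/\alpha}\le\varepsilon. \tag{2}$$

*Then every optimality cut preserves every point of $S_{\varepsilon'}$.*

**Proof.** Suppose that $z\in S_{\varepsilon'}$ and $F(x^k)^T(z-x^k)>0$. Then

$$\alpha\|F(x^k)-F(z)\|^2\le F(z)^T(z-x^k)\le g(z)\le\varepsilon'.$$

Proposition 3 and (2) give $g(x^k)\le\varepsilon$, so the algorithm would have stopped without making the cut. $\square$

It remains to bound how long a ball can survive. The next two results hold for arbitrary cuts through $\theta$-centers. Put

$$Q_k=(A^k)^TA^k=2I+\sum_{j<k}a_ja_j^T,\qquad r_k=(a_k^TQ_k^{-1}a_k)^{1/2}.$$

**LEMMA 8** *A cut through a $\theta$-center $x^k$ gives $P_{k+1}\le(\sqrt n/\theta)\,r_kP_k$.*

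**Proof.** Every constraint has a unit normal, and its hyperplane meets the unit cube. Hence all slacks of points of $\Omega^k$ lie in $[0,\sqrt n]$. Any two numbers $s,s'$ in this interval satisfy

$$\Big(\frac{s+s'}2\Big)^2=ss'+\frac{(s-s')^2}4\ \ge\ ss'\Big(1+\frac{(s-s')^2}{4n}\Big). \tag{3}$$

Let $y$ maximize $p_{k+1}$ on $\Omega^{k+1}\subset\Omega^k$, and put $\sigma=\|A^k(x^k-y)\|$. Multiply (3) over the pairs $s=s_j(x^k)$, $s'=s_j(y)$ for $j\le 2n+k$. Their squared differences add up to $\sigma^2$, and $\prod(1+\xi_j)\ge1+\sum\xi_j$ for $\xi_j\ge0$. Therefore

$$P_k^2\ \ge\ p_k\Big(\frac{x^k+y}2\Big)^2\ \ge\ p_k(x^k)\,p_k(y)\Big(1+\frac{\sigma^2}{4n}\Big)\ \ge\ \theta P_k\,p_k(y)\,\frac{\sigma}{\sqrt n}, \tag{4}$$

where the last step uses $1+\xi^2\ge2\xi$. By the Cauchy–Schwarz inequality, $a_k^T(x^k-y)\le r_k\sigma$. Together with (4), this gives

$$P_{k+1}=p_k(y)\,a_k^T(x^k-y)\le r_k\,p_k(y)\,\sigma\le\frac{\sqrt n}{\theta}\,r_kP_k.\qquad\square$$

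**THEOREM 9** *If $\Omega^k$ contains a ball of radius $\rho>0$ after $k\ge3$ cuts through $\theta$-centers, then*

$$\frac{k}{\ln k}<\frac{4n^2}{\theta^2\rho^2}. \tag{5}$$

**Proof.** Put $\lambda=3n/(\theta\rho)^2$, which exceeds $1$ since $\rho\le1/2$. The rank-one update $Q_{j+1}=Q_j+a_ja_j^T$ gives $\det Q_{j+1}=(1+r_j^2)\det Q_j$, and Bernoulli's inequality gives $\lambda r_j^2\le(1+r_j^2)^\lambda$. By Lemma 8,

$$\frac{P_{j+1}^2}{P_j^2}\le\frac{\rho^2}3\,\lambda r_j^2\le\frac{\rho^2}3\Big(\frac{\det Q_{j+1}}{\det Q_j}\Big)^{\lambda}\qquad(0\le j<k).$$

We multiply these inequalities, so that both sides telescope. Clearly $P_0\le1$. Also $P_k\ge\rho^{2n+k}$, because every slack at the center of the ball is at least $\rho$. Finally $\det Q_k/\det Q_0\le k^n$, because $Q_0=2I$ and the eigenvalues of $Q_k$ are at most $2+k\le2k$. Thus

$$\rho^{4n+2k}\le(\rho^2/3)^k\,k^{n\lambda},\qquad\text{that is,}\qquad 3^k\le\rho^{-4n}k^{n\lambda}.$$

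Taking logarithms, and using $2\ln\xi\le\xi$ at $\xi=\rho^{-2}$, we obtain

$$k<k\ln3\le\frac n{\rho^2}+\frac{3n^2}{\theta^2\rho^2}\ln k\le\frac{4n^2}{\theta^2\rho^2}\ln k.\qquad\square$$

The main theorem now follows.

**THEOREM 10** *Let $F$ be continuous and pseudo-co-coercive on $X$ with modulus $\alpha$, and let $\varepsilon'>0$ satisfy (2). Suppose that $S_{\varepsilon'}\cap\Omega^0$ contains a ball of radius $\rho>0$. Then the algorithm stops with an $\varepsilon$-solution, and the number $k$ of cuts is at most $2$ or satisfies (5). For fixed $\theta$, this is $O^*(n^2/\rho^2)$ iterations, in the sense that $k/\ln k=O(n^2/\rho^2)$.*

**Proof.** By Lemmas 6 and 7, every polytope generated contains the ball. So step 1 is always possible, and Theorem 9 applies to every $k\ge3$ that is reached. Since $k/\ln k\to\infty$, the algorithm stops. It can do so only in step 3, at an $\varepsilon$-solution. $\square$

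Theorem 10 contains [2, Theorem 12], with the same $\varepsilon'$ and the same radius. In that paper $F$ has a Lipschitz constant $L$, its norm on $X$ is at most $M$, and $x^*$ is a solution. The radius $\rho(\varepsilon')$ is that of a ball in $X\cap\Omega^0$ whose points lie within $\delta=\varepsilon'/(M+Ld)$ of $x^*$. For any such point $z$ and any $y\in X$, we have, as in [2, Proposition 6],

$$\begin{aligned}F(z)^T(z-y)&=F(z)^T(z-x^*)+(F(z)-F(x^*))^T(x^*-y)+F(x^*)^T(x^*-y)\\&\le M\delta+L\delta d+0=\varepsilon'.\end{aligned}$$

The ball therefore lies in $S_{\varepsilon'}\cap\Omega^0$, and we may take $\rho=\rho(\varepsilon')$.

## 4. Pseudomonotone plus problems

For Lipschitz continuous mappings in the following larger class, [2, Theorem 15] shows that the algorithm either stops or has a subsequence of iterates tending to a solution. The tools above give finite termination directly, without the Lipschitz condition.

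**DEFINITION 11** A pseudomonotone mapping $F$ is *pseudomonotone plus* on $X$ if, for $x,z\in X$, the conditions $F(x)^T(z-x)\ge0$ and $F(z)^T(z-x)=0$ together imply $F(x)=F(z)$.

**THEOREM 12** *Let $F$ be continuous and pseudomonotone plus on $X$. Suppose that $X\cap\Omega^0$ has nonempty interior and contains a solution $x^*$. Then, for every $\varepsilon>0$, the algorithm returns an $\varepsilon$-solution after finitely many iterations.*

**Proof.** We claim that for some $\varepsilon'>0$ all optimality cuts preserve $S_{\varepsilon'}$. Otherwise there are $x_i,z_i\in X$ with $g(x_i)>\varepsilon$, $g(z_i)\le1/i$ and $F(x_i)^T(z_i-x_i)>0$. By compactness and continuity, the pairs $(x_i,z_i)$ have a limit point $(x,z)$ with

$$g(x)\ge\varepsilon,\qquad g(z)=0,\qquad F(x)^T(z-x)\ge0.$$

Pseudomonotonicity gives $0\le F(z)^T(z-x)\le g(z)=0$, so $F(x)=F(z)$. Proposition 3 then gives $g(x)\le0$. This contradiction proves the claim.

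Take a ball in $X\cap\Omega^0$ and contract it toward $x^*$. It stays in $X\cap\Omega^0$ by convexity, and a sufficiently small copy lies in $S_{\varepsilon'}$ by continuity of $g$. By the claim and Lemma 6, this copy lies in every $\Omega^k$. Theorem 9 now bounds the number of cuts. $\square$

## 5. Final remarks

We have derived the $O^*(n^2/\rho^2)$ bound of [2] from the midpoint inequality (4) and one telescoping product. As in [2], the bound counts iterations and does not include the cost of centering or of solving the subproblems in steps 2 and 3.

The constants in Section 3 were chosen for brevity. The same method also yields the explicit inequality of [3] that appears as [2, Theorem 11], although Theorem 10 does not need it. In Lemma 8, treat the two cube constraints of coordinate $i$ together. Put $b=x_i^ky_i$, $b'=(1-x_i^k)(1-y_i)$ and $v=x_i^k-y_i$. Since $bb'\le1/16$, we have $b+b'\ge2\sqrt{bb'}\ge8bb'$, and so

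$$(b+v^2/4)(b'+v^2/4)\ge bb'\Big(1+\frac{8nv^2}{4n}\Big).$$

Hence (4) and Lemma 8 remain valid with $Q_k=8nI+\sum_{j<k}a_ja_j^T$ and $\sigma^2=(x^k-y)^TQ_k(x^k-y)$. With this choice $r_j^2\le1/8$. Using $\ln(1+\xi)\ge\xi/(1+\xi)$ and $\det Q_k\le(\operatorname{tr}Q_k/n)^n$, we get

$$\sum_{j<k}r_j^2\le\frac98\ln\frac{\det Q_k}{\det Q_0}\le\frac{9n}8\ln\Big(1+\frac k{8n^2}\Big).$$

Suppose that $\Omega^k$ contains a ball of radius $\rho$. Since $P_0=4^{-n}$, Lemma 8 gives $\rho^{2(2n+k)}\le(1/4)^{2n}\prod_{j<k}(nr_j^2/\theta^2)$. The arithmetic-geometric mean inequality, applied to these $2n+k$ factors, yields

$$\rho^2\le\frac n{2n+k}\Big(\frac12+\frac{9n}{8\theta^2}\ln\Big(1+\frac k{8n^2}\Big)\Big).$$

For $\theta\ge3/4$, and in particular for exact centers, the coefficient of the logarithm is at most $2n$, which is its value in [2, Theorem 11].
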